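# A SHORT CONVERGENCE PROOF FOR WEIGHTED ADAPTIVE MINIMUM VARIANCE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorems of Kumar and Moore for weighted extended least squares and stochastic approximation are derived, with three necessary corrections, by squaring one identity. The hypotheses are theirs: martingale difference noise of bounded conditional variance and average power, a stable and strictly passive error system, and, for the signal bounds, mean square stability or a minimum phase condition with a mean square bounded reference. Three of their assertions are false under these hypotheses: a bound on parameter differences over two or more steps, a limit for the estimator gain, and a power rate for the prediction and tracking errors. One noise-free example refutes all three. The first is repaired by changing an index, and the other two hold under added growth conditions. Every other assertion of the two theorems is proved at its original strength.

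## 1. INTRODUCTION

An adaptive controller generates the data from which it learns, so its analysis cannot assume that those data are bounded or informative. Kumar and Moore [1] met this difficulty by lowering the weight given to new measurements when a computable stability measure grows large. Their main result has two parts. Theorem 3.1 bounds the estimation errors without assuming stability of the plant, and Theorem 3.2 deduces closed-loop stability and rates. Our objective is a simpler proof of both.

In earlier work, passivity and martingale convergence were combined for extended least squares in [2, 3], and for stochastic approximation control in [4]. The closest later work is the weighted least squares theory of Bercu and Duflo [5], Bercu [6] and Guo [7], which uses logarithmic weights. The normalized form of our prediction error bound and the short passage from it to stability come from that theory; see also [8, Appendix B]. More recently, Liu [9] has treated unweighted least squares control in white noise with unknown input gain. These later results concern algorithms different from that of [1].

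The proofs known to us expand a quadratic form in the parameter error and meet a product of the noise with the *updated* estimate. The two factors are correlated. One must then compute the conditional mean of the product, or split it and estimate the parts by martingale strong laws. Here the update is first rearranged so that the noise stands beside the *old* estimate. When both sides are squared, the correlated product never appears. Similar squaring devices are familiar from energy conservation arguments in adaptive filtering [10] and from implicit Euler schemes for stochastic differential equations [11]. We claim only their use in the present setting.

The contributions are as follows. The first is the resulting proof, which uses two standard facts:

- A nonnegative supermartingale converges almost surely to a finite limit [12].
- If $c_k\ge0$, $0<v_k\uparrow\infty$ and $\sum c_k/v_k<\infty$, then $\sum_{i\le k}c_i=o(v_k)$ (Kronecker's lemma).

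The second is to determine which assertions of [1] are true. We do not prove its theorems word for word, because the following three are false.

| Assertion in [1] | Replacement |
|---|---|
| Theorem 3.1(ii) for lags $j\ge2$ | True with $\hat B_{k-j}$ in place of $\hat B_{k-1}$ (Theorem 3.1) |
| The limit $\hat\gamma_k\hat x_k'\hat B_{k-1}\hat x_k\to0$ in (3.9b) | Not needed; true under a growth condition (Section 4, Remark 2) |
| The rates (3.9d, e) | True in normalized form (Theorem 3.2), and as printed under bounds on signal peaks (Corollary 4.2) |

All references to [1] are to the February 1981 revision of the report. We have not compared the journal version.

Section 2 sets out the algorithm and hypotheses. Section 3 proves the two theorems. Section 4, which is not needed for those proofs, deals with the three assertions above, and Section 5 concludes.

## 2. SIGNAL MODEL, ALGORITHMS AND CONVERGENCE CONDITIONS

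**Signal Model.** With $\theta$ an unknown matrix, the plant is

$$z_k=\theta'x_k+\nu_k,\qquad x_{k+1}=(F+G_1\theta')x_k+G_2\nu_k+f_k(u_k,z_k).\tag{2.1}$$

Here $F,G_1,G_2,f_k$ are known and may vary with time. All sequences are adapted to a filtration $(\mathcal F_k)$, and $\theta$ is $\mathcal F_0$-measurable. Almost surely,

$$E[\nu_k\mid\mathcal F_{k-1}]=0,\qquad E[\|\nu_k\|^2\mid\mathcal F_{k-1}]\le\sigma^2,\qquad \sum_{i\le k}\|\nu_i\|^2=O(k).\tag{2.2}$$

Norms are Euclidean or induced. Constants in $O(\cdot)$ may depend on the sample path.

**State and Parameter Estimation.** Put

$$\tilde z_{k/k-1}=z_k-\hat\theta_{k-1}'\hat x_k,\quad \tilde z_{k/k}=z_k-\hat\theta_k'\hat x_k,\quad \alpha_k=\hat x_k'\hat B_{k-1}\hat x_k,\quad h_k=\hat\gamma_k\hat B_{k-1}\hat x_k.$$

From fixed $\hat B_0>0$ and $\hat\gamma_0>0$, the estimator runs as

$$\hat x_{k+1}=F\hat x_k+G_1\hat\theta_k'\hat x_k+G_2\tilde z_{k/k}+f_k(u_k,z_k),\tag{2.3a}$$

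$$\hat\theta_k=\hat\theta_{k-1}+(1+\hat\gamma_k\alpha_k)^{-1}h_k\tilde z_{k/k-1}',\tag{2.3b}$$

$$\hat B_{k-1}^{-1}\le\hat B_k^{-1}\le\hat B_{k-1}^{-1}+\hat\gamma_k\hat x_k\hat x_k'.\tag{2.3c}$$

Equality on the right of (2.3c) gives weighted least squares, and equality on the left gives stochastic approximation. With $b=\|\hat B_0\|$, we always have $\alpha_k\le b\|\hat x_k\|^2$.

**Error Equations.** Write $\tilde\theta_k=\theta-\hat\theta_k$, $\tilde x_k=x_k-\hat x_k$, $G=G_1-G_2$, and

$$q_k=\tilde\theta_k'\hat x_k,\qquad d_k=\tilde z_{k/k}-\nu_k,\qquad e_k=\tilde z_{k/k-1}-\nu_k,\qquad p_k=d_k-\tfrac12q_k.$$

Then $d_k=\theta'\tilde x_k+q_k$, and subtracting (2.3a) from (2.1) gives

$$\tilde x_{k+1}=(F+G\theta')\tilde x_k+Gq_k,\qquad p_k=\theta'\tilde x_k+\tfrac12q_k.\tag{2.4}$$

Multiplying (2.3b) by $\hat x_k'$ gives the first of the following relations, and hence the second:

$$\tilde z_{k/k-1}=(1+\hat\gamma_k\alpha_k)\tilde z_{k/k},\qquad \hat\theta_k-\hat\theta_{k-1}=h_k\tilde z_{k/k}'.\tag{2.5}$$

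**Passivity Condition.** The system (2.4) is input and output strictly passive, and stable. Thus there are $\mathcal F_0$-measurable constants $\varepsilon_0,\kappa_0>0$ such that, for all $k$,

$$2\sum_{i\le k}p_i'q_i\ge\varepsilon_0\sum_{i\le k}(\|p_i\|^2+\|q_i\|^2)-\kappa_0,\qquad \sum_{i\le k}\|\tilde x_i\|^2\le\kappa_0\Big(1+\sum_{i\le k}\|q_i\|^2\Big).$$

The first inequality is the sum of the two in [1, (2.14)]. The second is the bounded-input, bounded-state property, which [1] takes from strict positive realness and uses in its proof. We state it explicitly because a transfer function does not control hidden modes.

Since $\|d_i\|^2\le2(\|p_i\|^2+\|q_i\|^2)$, the choice $\mu=\varepsilon_0/(2+\kappa_0)$, $\kappa=(1+\mu)\kappa_0$ gives

$$\Pi_k:=\kappa+\sum_{i\le k}\big[2p_i'q_i-\mu(\|d_i\|^2+\|\tilde x_i\|^2)\big]\ge0.\tag{2.6}$$

The condition is used only in this form.

**Open-loop Bound.** Almost surely, $\sum_{i\le k}\|x_i\|^2=O(k)$.

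**Closed-loop Bounds.** As in [1], the control is assumed to solve $\hat\theta_{k-1}'\hat x_k=z_k^*$ for a reference $z_k^*$. The tracking error $z_k-z_k^*$ is then $\tilde z_{k/k-1}$, so

$$z_k=z_k^*+\nu_k+e_k.\tag{2.7}$$

The reference and minimum phase conditions [1, (2.19), (2.20)] give, almost surely,

$$\sum_{i\le k}\|z_i^*\|^2=O(k),\quad \sum_{i\le k}\|x_i\|^2=O\Big(k+\sum_{i\le k}\|z_i\|^2\Big),\quad \sum_{i\le k}\|u_i\|^2=O\Big(\sum_{i\le k}\|x_i\|^2\Big).\tag{2.8}$$

**Weighting Coefficient Selection.** Fix $\bar K,K,C>0$ and $0<\varepsilon<\frac12$. Put $a=\frac12+\varepsilon$, $r_k=\sum_{i=0}^k\|\hat x_i\|^2$ and $\bar r_k=\max(k,r_k)$. For $k\ge1$ let

$$\bar\gamma_k=\begin{cases}1,&\alpha_k\le\bar K/k&(k\in\mathcal S_1),\\ (k\alpha_k)^{-1/2},&\bar K/k<\alpha_k\le K&(k\in\mathcal S_2),\\ Cr_k^{-1/2},&\text{otherwise}&(k\in\mathcal S_3).\end{cases}$$

The prediction rule and the control rule are, respectively,

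$$\hat\gamma_k=\min(\bar\gamma_k,\hat\gamma_{k-1}),\qquad\delta_k=\bar r_k^{-\varepsilon},\tag{2.9a}$$

$$\hat\gamma_k=\min(\bar\gamma_k\bar r_k^{-\varepsilon},\hat\gamma_{k-1}),\qquad\delta_k=1.\tag{2.9b}$$

In both cases set $\delta_0=1$, $\gamma_k=\hat\gamma_k\delta_k$ and $\beta_k=\delta_k\hat\gamma_k^2\alpha_k$. The sequences $\hat\gamma_k,\delta_k,\gamma_k$ are positive and nonincreasing. Like $\hat x_k$ and $\beta_k$, they are $\mathcal F_{k-1}$-measurable. Finally, let $\tau_k=\gamma_k$ on $\mathcal S_1\cup\mathcal S_2$ and $\tau_k=\gamma_kr_k^{-1/2+\varepsilon}$ on $\mathcal S_3$.

The following elementary bounds, essentially those of [1], are proved in the Appendix.

**Lemma 2.1.** There are nonrandom $K_1,K_2,K_3>0$ such that

(a) $\sum_{k\ge1}\beta_k\le K_1$;

(b) $\gamma_k\ge K_2\bar r_k^{-a}$ for $k\ge1$;

(c) under the control rule, $\tau_k(1+\hat\gamma_k\alpha_k)\le K_3\gamma_k$ for $k\ge1$.

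## 3. CONVERGENCE ANALYSIS

The two theorems are numbered as in [1].

**Theorem 3.1.** For the plant (2.1), (2.2) and the estimator (2.3), with either rule (2.9), assume the Passivity Condition. Then almost surely:

(i) $\sup_k\delta_k\operatorname{tr}(\tilde\theta_k'\hat B_k^{-1}\tilde\theta_k)<\infty$, and $\hat\theta_k\to\theta$ if $\delta_k^{-1}\hat B_k\to0$.

(ii) $\sum_{k\ge j}\delta_k\|\hat B_{k-j}\|^{-1}\|\hat\theta_k-\hat\theta_{k-j}\|^2<\infty$ for every $j\ge1$.

(iii) $\sum\gamma_k\big(\|\tilde z_{k/k}-\nu_k\|^2+\|\tilde x_k\|^2\big)<\infty$.

(iv) $\sum\|\tilde z_{k/k-1}-\nu_k\|^2/(\gamma_k^{-1}+\alpha_k/\delta_k)<\infty$. In particular, under the control rule, $\sum\tau_k\|\tilde z_{k/k-1}-\nu_k\|^2<\infty$.

*Proof:* Substitute $\tilde z_{k/k}=d_k+\nu_k$ in (2.5) and keep the noise with the old estimate:

$$\boxed{\;\tilde\theta_k+h_kd_k'=\tilde\theta_{k-1}-h_k\nu_k'.\;}\tag{3.1}$$

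Let $V_k=\operatorname{tr}(\tilde\theta_k'\hat B_k^{-1}\tilde\theta_k)$. Apply $M\mapsto\operatorname{tr}(M'\hat B_{k-1}^{-1}M)$ to both sides of (3.1):

$$\operatorname{tr}(\tilde\theta_k'\hat B_{k-1}^{-1}\tilde\theta_k)+2\hat\gamma_kd_k'q_k+\hat\gamma_k^2\alpha_k\|d_k\|^2=V_{k-1}-2\hat\gamma_k\nu_k'\tilde\theta_{k-1}'\hat x_k+\hat\gamma_k^2\alpha_k\|\nu_k\|^2.\tag{3.2}$$

By (2.3c) the first term is at least $V_k-\hat\gamma_k\|q_k\|^2$. The first two terms together are therefore at least $V_k+2\hat\gamma_kp_k'q_k$. Define the nonnegative quantities

$$W_k=\delta_kV_k+\gamma_k\Pi_k,\qquad D_k=\mu\gamma_k(\|d_k\|^2+\|\tilde x_k\|^2)+\beta_k(\|d_k\|^2+\|\nu_k\|^2).$$

Multiply (3.2) by $\delta_k$ and add $\gamma_k\Pi_{k-1}+\beta_k\|\nu_k\|^2$ to both sides. Since $\delta_k$ and $\gamma_k$ do not increase,

$$W_k+D_k\le W_{k-1}-2\gamma_k\nu_k'\tilde\theta_{k-1}'\hat x_k+2\beta_k\|\nu_k\|^2.$$

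Everything on the right except $\nu_k$ is $\mathcal F_{k-1}$-measurable, so its conditional mean is at most $W_{k-1}+2\sigma^2\beta_k$. By Lemma 2.1(a),

$$L_k=W_k+\sum_{i=1}^kD_i+2\sigma^2\Big(K_1-\sum_{i=1}^k\beta_i\Big)$$

is a nonnegative supermartingale. (If $L_0$ is not integrable, work on each event $\{L_0\le m\}\in\mathcal F_0$.) Hence $\sup W_k<\infty$ and $\sum D_k<\infty$ almost surely. In particular, since $\tilde z_{k/k}=d_k+\nu_k$,

$$\sum\beta_k\|\tilde z_{k/k}\|^2<\infty.\tag{3.3}$$

*Results (i) and (iii).* These are the bounds on $W_k$ and $\sum D_k$, together with $\|\tilde\theta_k\|^2\le\|\hat B_k\|V_k$.

*Result (ii).* We have $\|h_k\|^2\le\|\hat B_{k-1}\|\hat\gamma_k^2\alpha_k$, so the case $j=1$ follows from (2.5) and (3.3). For general $j$, write the difference as a sum of $j$ increments and use $\delta_k\|\hat B_{k-j}\|^{-1}\le\delta_i\|\hat B_{i-1}\|^{-1}$ for $k-j<i\le k$.

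*Result (iv).* By (2.5), $e_k=d_k+\hat\gamma_k\alpha_k\tilde z_{k/k}$. The Cauchy–Schwarz inequality gives

$$\|e_k\|^2\le(\gamma_k^{-1}+\alpha_k/\delta_k)\,\big(\gamma_k\|d_k\|^2+\beta_k\|\tilde z_{k/k}\|^2\big).$$

The second factor is summable. The first equals $(1+\hat\gamma_k\alpha_k)/\gamma_k$, which under the control rule is at most $K_3/\tau_k$. ∇∇∇

**Remarks.** 1. The function $V_k$ and the use of passivity are those of [1–3]. Multiplying the accumulated supply by a decreasing gain goes back at least to [3, 4]. The compensation in $L_k$ is that of Robbins and Siegmund [13].

2. Identity (3.1) removes the correlation calculation, and no matrix inversion lemma or martingale strong law is needed. Because $\tilde x_k$ is included in (2.6), the weighted passivity lemma and the stability analysis of a rescaled error system in [1] also disappear.

**Theorem 3.2.** In addition to the conditions of Theorem 3.1, assume either the Open-loop Bound, or the Closed-loop Bounds with the control rule. Then almost surely

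$$r_k=O(k),\qquad\liminf_{k\to\infty}k^a\gamma_k>0,\tag{3.4a}$$

$$\sum k^{-a}\big(\|\tilde x_k\|^2+\|\tilde z_{k/k}-\nu_k\|^2\big)<\infty,\qquad\sum_{i\le k}\|\tilde x_i\|^2=o(k^a),\tag{3.4b}$$

$$\sum\frac{\|\tilde z_{k/k-1}-\nu_k\|^2}{k^a+\alpha_k/\delta_k}<\infty.\tag{3.4c}$$

In the closed-loop case, moreover,

$$\sum_{i\le k}\|z_i-z_i^*-\nu_i\|^2=o(k),\qquad\sum_{i\le k}\big(\|x_i\|^2+\|u_i\|^2+\|z_i\|^2\big)=O(k).\tag{3.4d}$$

*Proof:* Both $\gamma_k^{-1}$ and $\alpha_k$ are $O(\bar r_k)$. Kronecker's lemma applied to (iii) gives $\sum_{i\le k}\|\tilde x_i\|^2=o(\bar r_k)$. In closed loop $\delta_k=1$, and (iv) likewise gives $\sum_{i\le k}\|e_i\|^2=o(\bar r_k)$.

Thus $\sum_{i\le k}\|x_i\|^2\le O(k)+o(\bar r_k)$. This holds by hypothesis in open loop, and by (2.2), (2.7), (2.8) in closed loop. Therefore

$$\bar r_k\le k+2\sum_{i\le k}\big(\|x_i\|^2+\|\tilde x_i\|^2\big)\le O(k)+o(\bar r_k),$$

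so $\bar r_k=O(k)$. Lemma 2.1(b) completes (3.4a). Substituting $\gamma_k^{-1}=O(k^a)$ in (iii) and (iv) gives (3.4b, c), with one more use of Kronecker's lemma. Finally, in closed loop $\sum_{i\le k}\|e_i\|^2=o(k)$, and (2.7), (2.8) give (3.4d). ∇∇∇

**Remark.** This contains (3.9a), the first half of (3.9b), (3.9c) and (3.9f) of [1]. The stability argument needs neither $\tau_k$ nor a contradiction along a subsequence.

## 4. PREDICTION AND TRACKING RATES

In [1], the limit $\hat\gamma_k\alpha_k\to0$ is inferred from $r_k=O(k)$. It is then used to obtain (3.9d, e), which in our notation read

$$\sum k^{-a}\|e_k\|^2<\infty,\qquad\sum_{i\le k}\|e_i\|^2=o(k^a).\tag{4.1}$$

A mean square bound, however, permits isolated pulses of size $\sqrt k$. The harm that a sudden large regressor does to online prediction is known; compare [14, Proposition A.1].

**Proposition 4.1.** For either rule (2.9), and any $\bar K,K,C,\varepsilon$ as above, there is a scalar noise-free weighted least squares example with the following properties. It satisfies the Passivity Condition and both the Open-loop and Closed-loop Bounds, and yet

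(a) $\limsup\hat\gamma_k\alpha_k=\infty$;

(b) $\limsup k^{-s}e_k^2=\infty$ for every $s<1$, so both parts of (4.1) fail;

(c) $\sum_k\delta_k\hat B_{k-1}^{-1}(\hat\theta_k-\hat\theta_{k-j})^2=\infty$ for every $j\ge2$.

*Proof:* Take

$$\theta=2,\quad\nu_k=0,\quad F=G_1=G_2=0,\quad f_k(u,z)=(k+1)u,\quad x_0=\hat x_0=0,\quad\hat\theta_0=\hat B_0=\hat\gamma_0=1.$$

Then $\hat x_k=x_k$ and $p_k=q_k/2$, so the Passivity Condition holds. At step $k$, both $\tilde\theta$ and $\hat B$ are divided by $1+\hat\gamma_k\alpha_k$. Hence $\tilde\theta_k=\hat B_k$ and $1\le\hat\theta_k<2$.

Let $z_k^*=2\sqrt k$ at the times $k_m=2^{m!}$, $m\ge1$, and let $z_k^*=0$ otherwise. The control law gives $x_k=z_k^*/\hat\theta_{k-1}$. Thus $k\le x_k^2\le4k$ at the times $k_m$, and $x_k=0$ elsewhere.

Both $r_k$ and $\sum_{i\le k}(z_i^*)^2$ are at most $8k$. Also $z_k=2x_k$ and $\sum u_k^2\le4\sum k_m^{-1}\le4$, while $r_k\ge2$ for $k\ge2$. So all the required bounds hold, including the literal forms [1, (2.18)–(2.20)]. The input is deterministic and may equally be applied in open loop.

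Now let $k=k_m\to\infty$. Since $r_{k-1}\le8k_{m-1}=8k^{1/m}$ and $\bar r_{k+1}\le8k$,

$$\hat B_{k-1}\ge(1+r_{k-1})^{-1}\ge k^{-o(1)},\qquad\hat\gamma_k\ge\gamma_{k+1}\ge K_2(8k)^{-a}.$$

Consequently

$$\hat\gamma_k\alpha_k=\hat\gamma_k\hat B_{k-1}x_k^2\ge k^{1-a-o(1)},\qquad e_k^2=\hat B_{k-1}^2x_k^2\ge k^{1-o(1)}.$$

This proves (a) and (b), and shows that $\hat B_k/\hat B_{k-1}\to0$ along these times. Since $\hat B_k^{-1}\ge\hat\gamma_kk$, the term with index $k+1$ in (c) is at least

$$\gamma_{k+1}\,k\,(\hat B_{k-1}-\hat B_k)^2\ge k^{1-a-o(1)}\to\infty.$$

∇∇∇

In particular, $o(k)$ in (3.4d) cannot be replaced by any smaller power of $k$. The rate (4.1) does hold when such pulses are excluded.

**Corollary 4.2.** Under the conditions of Theorem 3.2, (4.1) holds almost surely in each of the following cases.

(a) $\sup_k\hat\gamma_k\alpha_k<\infty$. In this case Theorem 3.1(ii) also holds with $\hat B_{k-1}$ in place of $\hat B_{k-j}$.

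(b) In open loop, $\|x_k\|^2=O(k^{1/2})$.

(c) In closed loop, $\|z_k^*\|^2+\|\nu_k\|^2=O(k^a)$ and $\|x_k\|^2=O\big(1+\max_{i\le k}(\|z_i\|^2+\|\nu_i\|^2)\big)$.

*Proof:* By (3.4c) and Kronecker's lemma, (4.1) holds whenever $\alpha_k/\delta_k=O(k^a)$.

*Case (a).* Here $\alpha_k/\delta_k=\hat\gamma_k\alpha_k/\gamma_k=O(k^a)$. Also $\hat x_k\hat x_k'\le\alpha_k\hat B_{k-1}^{-1}$, so (2.3c) gives $\hat B_{k-1}\le(1+\hat\gamma_k\alpha_k)\hat B_k$. Hence $\|\hat B_{k-j}\|=O(\|\hat B_{k-1}\|)$.

*Case (b).* By (3.4b), $\|\tilde x_k\|^2=o(k^a)$, so $\alpha_k=O(k^a)$. This settles the control rule. Under the prediction rule $\alpha_k/\delta_k=O(k^{1/2+2\varepsilon})$, which gives (4.1) with exponent $\frac12+2\varepsilon$. The estimates under that rule do not depend on $\varepsilon$, so we may replace $\varepsilon$ by $\varepsilon/2$.

*Case (c).* Let $M_k=\max(k^a,\max_{i\le k}\|\hat x_i\|^2)$, which increases to infinity. The terms of the series in (3.4b, c) tend to zero, so $\max_{i\le k}(\|\tilde x_i\|^2+\|e_i\|^2)=o(M_k)$. Then (2.7) and the hypotheses give $M_k\le O(k^a)+o(M_k)$. Thus $\alpha_k\le bM_k=O(k^a)$. ∇∇∇

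**Remarks.** 1. Case (c) covers scalar minimum phase ARMAX plants with unit delay, a bounded reference and bounded fourth noise moments. For such plants $u_{k-1}$ is a stable filter of $z_i,\nu_i$, $i\le k$, and $\|\nu_k\|^2=O(k^a)$ by the Borel–Cantelli lemma. Obtaining rates from a bound on the regressor peaks follows [6, 15].

2. The product $\hat\gamma_k\alpha_k$ is at most $\bar K/k$, $(K/k)^{1/2}$ and $Cb\|\hat x_k\|^2r_k^{-1/2}$ on $\mathcal S_1$, $\mathcal S_2$ and $\mathcal S_3$ respectively. It therefore tends to zero if $\|\hat x_k\|^2=o(r_k^{1/2})$.

## 5. CONCLUSIONS

Under the noise and passivity conditions of Section 2, the square of (3.1) yields one nonnegative supermartingale that carries all the estimation bounds. Under the minimum phase and reference bounds, closed-loop stability then follows from $\bar r_k\le O(k)+o(\bar r_k)$. The three assertions of [1] that this argument does not deliver are false without further hypotheses. The $N$-step-ahead extension in [1] and the logarithmic weights of [5–7] have not been treated.

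## APPENDIX

*Proof of Lemma 2.1.* On $\mathcal S_3$ we have $K<\alpha_k\le b\|\hat x_k\|^2$, so $r_k>K/b$.

(a) Under either rule, $\beta_k\le\bar\gamma_k^2\alpha_k\bar r_k^{-\varepsilon}$. On $\mathcal S_1\cup\mathcal S_2$ this is at most $\max(\bar K,1)k^{-1-\varepsilon}$, which is summable. On $\mathcal S_3$ it is at most $C^2b$ times $(r_k-r_{k-1})r_k^{-1-\varepsilon}$. The first such term is at most $(b/K)^\varepsilon$. Each later one is at most $\int_{r_{k-1}}^{r_k}t^{-1-\varepsilon}dt$, and these sum to at most $\int_{K/b}^\infty t^{-1-\varepsilon}dt$.

(b) With $K_2=\min(1,K^{-1/2},C,\hat\gamma_0)$, we have $\bar\gamma_k\ge K_2\bar r_k^{-1/2}$ in all three cases. Taking a running minimum preserves a nonincreasing lower bound, so both rules give $\gamma_k\ge K_2\bar r_k^{-a}$.

(c) On $\mathcal S_1\cup\mathcal S_2$, $\hat\gamma_k\alpha_k\le\hat\gamma_0\max(\bar K,K)$. On $\mathcal S_3$, $\hat\gamma_k\alpha_k\le Cb\,r_k^{1/2-\varepsilon}$ and $1\le(br_k/K)^{1/2-\varepsilon}$. ∇∇∇

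## REFERENCES

[1] Kumar, R. and Moore, J.B., "Convergence of adaptive minimum variance algorithms via weighting coefficient selection", Tech. Report EE7917, University of Newcastle, August 1979, revised February 1981 (AFOSR-TR-81-0370). Journal version: *IEEE Trans. Auto. Control*, Vol. 27, 1982.

[2] Moore, J.B. and Ledwich, G., "Multivariable adaptive parameter and state estimators with convergence analysis", *J. Austral. Math. Soc. Ser. B*, Vol. 21, 1979, pp. 176–197.

[3] Solo, V., "The convergence of AML", *IEEE Trans. Auto. Control*, Vol. 24, 1979, pp. 958–962.

[4] Goodwin, G.C., Ramadge, P.J. and Caines, P.E., "Discrete time stochastic adaptive control", *SIAM J. Control Optim.*, Vol. 19, 1981, pp. 829–853.

[5] Bercu, B. and Duflo, M., "Moindres carrés pondérés et poursuite", *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 28, 1992, pp. 403–430.

[6] Bercu, B., "Weighted estimation and tracking for ARMAX models", *SIAM J. Control Optim.*, Vol. 33, 1995, pp. 89–106.

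[7] Guo, L., "Self-convergence of weighted least-squares with applications to stochastic adaptive control", *IEEE Trans. Auto. Control*, Vol. 41, 1996, pp. 79–89.

[8] Bercu, B. and Vazquez, V., "A new concept of strong controllability via the Schur complement in adaptive tracking", arXiv:0801.2991, 2008.

[9] Liu, Z., "Control and identification in least-squares self-tuning regulation with unknown input gain", arXiv:2609.11831, 2026.

[10] Sayed, A.H., *Adaptive Filters*, Wiley, Hoboken, 2008.

[11] Mao, X. and Szpruch, L., "Strong convergence and stability of implicit numerical methods for stochastic differential equations with non-globally Lipschitz continuous coefficients", arXiv:1204.1874, 2012.

[12] Neveu, J., *Discrete Parameter Martingales*, North-Holland, Amsterdam, 1975.

[13] Robbins, H. and Siegmund, D., "A convergence theorem for non negative almost supermartingales and some applications", in *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.

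[14] Ghai, U., Lee, H., Singh, K., Zhang, C. and Zhang, Y., "No-regret prediction in marginally stable systems", arXiv:2002.02064, 2020.

[15] Guo, L. and Chen, H.F., "The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers", *IEEE Trans. Auto. Control*, Vol. 36, 1991, pp. 802–812.
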